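# Prophecy-Based Verification of Safety and Liveness for Channel-Passing Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a thread-modular reduction from the verification of programs that send channels over channels to constrained Horn clause (CHC) solving. Nagatomi et al. recently obtained a sound and complete reduction of this kind for assertion safety, with single-consumer channels that carry integers. We extend both the language and the class of properties. Our language has recursive channel types, multiple consumers, polling and guarded choice. It admits any finitely branching, CHC-definable atomic object that moves references without copying, dropping or inspecting them. Each reference is represented by a finite, nested log of its future operations. We prove that safety and deadlock freedom are each equivalent to the satisfiability of a system of CHCs. With one additional well-foundedness constraint, the translation also characterizes termination and, under strong fairness, fair termination, lock freedom and ω-regular trace properties. The proofs rest on a conservation law for nested prophecies and on a compactness argument.

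## 1 Introduction

We present a sound and complete translation of safety and liveness problems for channel-passing programs into Horn clauses. Our starting point is the theorem of Nagatomi, Katsura, Kobayashi, Matsushita and Sakayori [17]. They represent a channel endpoint by a prophecy, a timestamped list of future messages. They prove that a program cannot fail exactly when the resulting CHCs are satisfiable.

The value of that theorem lies in its modularity. Exact Horn encodings are easy to obtain by making the whole configuration an argument of a predicate. In [17], each program point has its own predicate over its own variables, and no predicate sees the thread pool or the collection of channels. The theorem is, however, limited to integer messages, single consumers and assertion failures.

The following Rust-style program lies outside its scope.

```rust
fn delegate() {
    let (job_s, job_r) = channel();
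    let (stop_s, stop_r) = channel();
    spawn(move || {
        let stop = job_r.recv().unwrap();  // a receiver arrives as a message
        let mut n = 0;
        while stop.try_recv().is_err() { n += 1; }
        while n > 0 { n -= 1; }
    });
    job_s.send(stop_r).unwrap();
    stop_s.send(0).unwrap();
}
```

The program passes a channel and polls it. Suppose we want to show that it terminates under fair scheduling. There are two obstacles.

The first is that prophecies must now contain prophecies. With recursive types, one can write `let (s,r) = channel(); s.send(r); fail`. A literal extension of the clauses of [17] requires both $s=r$ and $s=(t,r)::s'$. No finite list satisfies these equations, so this failing program would be declared safe.

We instead represent each reference by the *log* of the operations that will be performed through it. A reference inside a message is used only after the message is sent, so the logs of a finite run are finite terms. The difficulty then moves to completeness. A reference lying in a queue belongs to no thread, and might prophesy an operation that nobody performs. We exclude this by a conservation law that holds for every derivation.

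The second obstacle is that counterexamples to liveness can be infinite. In general, no single finite prophecy can describe the communication along such a run (Proposition 8). We therefore give every thread a finite list of *deadlines* for its next steps, and let the prophecies be guessed afresh for each list. By compactness, a fair counterexample exists exactly when the list can be extended forever. This is a well-foundedness condition on lists of integers, and it mentions no program state.

Our contributions are the following.

- **A larger language.** We give a sound and complete modular reduction for first-class references to atomic objects, under conditions (K1) and (K2) below. It covers the language of [17], as well as recursive channel types, multiple consumers, polling, guarded choice, bounded and unordered buffers, and mutex-protected cells that store references.
- **More properties.** The same translation characterizes safety, deadlock freedom and termination. Under strong fairness, it also characterizes fair termination, lock freedom and ω-regular trace properties. All data are finite. The properties other than safety and deadlock freedom use one well-foundedness constraint, and plain CHCs cannot capture them.

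These are results about satisfiability. We have not implemented the translation, and we make no claim about the performance of solvers on it.

Section 2 defines the language, and Section 3 gives the translation and the main theorem. Section 4 explains why some simpler designs fail. Section 5 reviews related work, and Section 6 concludes. The main theorem is proved in Appendix A.

## 2 Target Language

As in [17], each function executes one instruction and then calls a continuation. We write $\bar x$ for a finite sequence.

### 2.1 Syntax and Types

**Syntax.** A signature declares finitely many inhabited algebraic data types $\delta$ and finitely many *object kinds* $\kappa$. Each kind has a state type $S_\kappa$, a request type $A_\kappa$ and a response type $B_\kappa$. All declarations may be mutually recursive.

```
τ ::= int | δ | ref κ
e ::= x | n | e op e | C(ē)
M ::= end | fail | g(ē) | if e then g₁(ē₁) else g₂(ē₂)
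    | match x with { Cⱼ(ȳⱼ) ⇒ gⱼ(ēⱼ) }ⱼ
    | let z = * in g(ē) | spawn g₁(ē₁); g₂(ē₂)
    | let y = new_κ e in g(ē) | let y = clone h in g(ē)
    | select { yⱼ = hⱼ.do(rⱼ) ⇒ gⱼ(ēⱼ) }  (j = 1,…,k)
```

Here `op` ranges over total integer operators and $C$ over constructors. In a `select`, $k\ge1$, the $r_j$ are expressions, and the $h_j$ are distinct variables, which may refer to the same object. A program $D$ is a finite set of definitions $f(\bar x)=M$ that includes a parameterless function `main`.

Values are built by constructors from integers and object names $o$. An occurrence of a name in a value is called a *handle*.

**Typing.** Programs are simply typed, and matches are exhaustive. Variables of types other than `int` are linear, in the following sense.

- The statements `end` and `fail` discard all variables.
- In each branch of any other statement, every linear variable in scope occurs exactly once in the expressions of that branch. The two calls of a `spawn` form one branch.
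- A matched variable is replaced in scope by the variables of the pattern.
- Being the subject of `clone` or `do` does not count as an occurrence. The subject must be passed to the continuation.

Aliasing is unrestricted, since any handle can be cloned.

**Kinds.** A *template* is a value, or a pair of values, whose handles have all been replaced by distinct typed variables. A kind comes with a possibly infinite set of *rules*
$$(s,a)\to(s',b),$$
whose two sides are templates with the same variables. The rule says that in state $s$, request $a$ may receive response $b$ and leave state $s'$. Objects thus move handles without copying, dropping or inspecting them. A pair $(s,a)$ is *stuck* if it is not an instance of any left side.

We require the following condition, and a definability condition (K2) stated in Section 3.2.

> **(K1)** Up to renaming of variables, each left side has finitely many rules.

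**Example 1.** The kind $\mathsf{Chan}(\tau)$ has lists of values of type $\tau$ as states. Its rules are as follows, where $q$ and $v$ range over templates.

```
(q, Send v) → (q·v, Ack)       (v::q, Recv) → (q, Got v)
([], Try)   → ([], Empty)      (v::q, Try)  → (q, Got v)
```

The type $\tau$ may contain any reference type, including `ref` $\mathsf{Chan}(\tau)$. Restricting the first rule to $|q|<N$ gives a bounded channel. For $N=1$, this is a mutex-protected cell, where `Recv` acquires the contents and `Send` releases them. Letting `Recv` and `Try` remove any element gives an unordered channel.

**Remark 2.** The language of [17] embeds into ours. Both endpoint types become `ref` $\mathsf{Chan}(\mathsf{int})$, and channel creation becomes `new` followed by `clone`. A send or receive becomes a one-branch `select` followed by a match on the response. Integer inputs are drawn with `*`. The added steps never block and change no queue, so reachability of `fail` is preserved.

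### 2.2 Operational Semantics

A configuration $(P,H)$ consists of a finite map $P$ from *addresses* $\alpha\in\{1,2\}^*$ to calls $f(\bar v)$, and a finite map $H$ from names to states. Initially $P=\{\epsilon\mapsto\mathsf{main}()\}$ and $H$ is empty.

A *step* of $\alpha$ removes the call at $\alpha$, executes its body, and places the continuation, with evaluated arguments, at $\alpha1$. A `spawn` places its calls at $\alpha1$ and $\alpha2$. The statements `end` and `fail` have no continuation and leave the other threads running. Conditionals and matches behave as usual, and `*` yields any integer. The remaining statements act as follows.

- `new` creates the object $o_\alpha$ with the value of $e$ as its state, and binds $y$ to $o_\alpha$.
- `clone` binds $y$ to the name held by $h$.
- For `select`, let $o_j$ and $a_j$ be the values of $h_j$ and $r_j$. The step chooses $j$ and a rule instance $(H(o_j),a_j)\to(s',b)$. It sets $H(o_j)$ to $s'$, binds $y_j$ to $b$, and continues with $g_j$. We call this an *operation* on $o_j$.

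A `select` is *blocked* if all the pairs $(H(o_j),a_j)$ are stuck. No other call is ever blocked.

A *run* is a finite or infinite sequence of steps from the initial configuration. Addresses are never reused, so we identify calls with their addresses. A call *starves* if it occurs in the run but never steps. A run is *fair* if every starving call is blocked in all configurations from some point on. This is strong fairness for threads. A finite run is fair exactly when it cannot be extended.

**Definition 3.** A program is

- *safe* if no run executes `fail`;
- *deadlock-free* if no reachable configuration has a nonempty pool in which all calls are blocked;
- *terminating* if it has no infinite run;
- *lock-free* if no call starves in a fair run.

A set $X$ of functions is *transient* if no fair run has infinitely many steps of functions in $X$. The program is *fairly terminating* if the set of all its functions is transient.

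## 3 Reduction to CHC Solving

### 3.1 Preliminary: CHCs

We use CHCs over integers and algebraic data types, whose elements are *finite* terms. A CHC is a universally closed implication $A\Leftarrow A_1\land\dots\land A_n\land\varphi$. Here the $A_i$ are predicate atoms, $\varphi$ is a constraint, and $A$ is an atom or $\bot$. A system is *satisfiable* if some interpretation of its predicates validates it.

Clauses with atomic heads have a least model, which consists of the ground atoms that have finite derivation trees. Hence, adding a goal $\bot\Leftarrow A$ to such clauses gives a satisfiable system exactly when no instance of $A$ is derivable.

We also use well-foundedness constraints, as in [10]. The constraint $\mathit{wf}(W)$ forbids infinite chains $W(\sigma_0,\sigma_1),W(\sigma_1,\sigma_2),\dots$. Adding it to clauses with atomic heads gives a satisfiable system exactly when the derivable $W$-atoms contain no such chain.

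### 3.2 Translation from Target Language to CHCs

**Translation of types.** We put $⟦\mathsf{int}⟧=\mathsf{int}$. The sort $⟦\delta⟧$ has the constructors of $\delta$, with translated argument types. The sort $⟦\mathsf{ref}\,\kappa⟧$ consists of *logs*, which are lists of *entries*
$$\mathsf{Op}(t,a,b)\quad\text{or}\quad\mathsf{Wait}(t,a),\qquad t:\mathsf{int},\quad a:⟦A_\kappa⟧,\quad b:⟦B_\kappa⟧.$$
The first entry predicts that request $a$ will be made through this handle at time $t$, with response $b$. The second predicts that from time $t$ on, the holder will wait forever with a stuck request $a$.

The *top-level logs* of a term of sort $⟦\tau⟧$ are those that stand where a value of type $\tau$ has its handles. Logs inside entries are not top-level.

**Translation of objects.** Let $\mathit{Step}_\kappa(s,a,s',b)$ mean that $(s,a)\to(s',b)$ arises from a rule of $\kappa$ by substituting logs for its variables. Let $\mathit{Stuck}_\kappa(s,a)$ mean that $(s,a)$ arises in this way from no left side. Our second condition on kinds is:

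> **(K2)** Each kind is supplied with finitely many CHCs whose least model defines $\mathit{Step}_\kappa$ and $\mathit{Stuck}_\kappa$.

For $\mathsf{Chan}(\tau)$, these are the four rules read as clauses, the clauses for appending to a list, and the fact $\mathit{Stuck}([\,],\mathsf{Recv})$. The other kinds in Example 1 need, in addition, only list length or removal of an element. We omit subscripts from now on.

The following predicates are defined by structural recursion.

- $\mathit{Nil}(\bar x)$: all top-level logs in $\bar x$ are empty.
- $\mathit{Merge}(l_1,l_2,l)$: the list $l$ is an interleaving of $l_1$ and $l_2$.
- $\mathit{AllStuck}(s,w)$: $\mathit{Stuck}(s,a)$ holds for all $a$ in the list $w$.
- $\mathit{Ext}(\sigma,\sigma')$: the list $\sigma'$ is strictly increasing, and is $\sigma$ with one integer appended.

The predicate $\mathit{Legal}(t,s,w,l)$ checks the log $l$ of one object from time $t$ and state $s$. The list $w$ holds the requests that must remain stuck.

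```
Legal(t,s,w,[])             ⇐ AllStuck(s,w) ∧ Nil(s)
Legal(t,s,w,Op(t',a,b)::l)  ⇐ AllStuck(s,w) ∧ t < t' ∧ Step(s,a,s',b)
                                ∧ Legal(t',s',w,l)
Legal(t,s,w,Wait(t',a)::l)  ⇐ AllStuck(s,w) ∧ t ≤ t' ∧ Legal(t',s,a::w,l)
```

**Translation of programs.** A function $f(\bar x)$ becomes a predicate $F(u,\bar x)$. The *clock* $u=(t,c,m)$ has three components.

- $t$ is the time of the previous step of the thread.
- $c$ lists deadlines for its next steps. At a `spawn`, both calls inherit the list.
- $m$ lists times at which the thread or a descendant must perform a *marked* action. At a `spawn`, the list is split. It generalizes the failure flag of [17].

Clocks advance by the following clauses.

```
Due([],t',[])                   ⇐ ⊤
Due(d::c,t',c)                  ⇐ t' ≤ d
Tick₀((t,c,m),(t',c',m))        ⇐ t < t' ∧ Due(c,t',c')
Tick₁(u,u')                     ⇐ Tick₀(u,u')
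Tick₁((t,c,t'::m),(t',c',m))    ⇐ t < t' ∧ Due(c,t',c')
```

**Translation of statements.** The translation has as parameter a set $X$ of marks. Each mark is a function name or the symbol $\mathsf{wait}$. Write $u'=(t',c',m')$. A definition $f(\bar x)=M$ yields clauses
$$F(u,\bar x)\Leftarrow \mathit{Tick}_i(u,u')\land\Phi,$$
with $\Phi$ given by the table below. In the last row, $i=1$ exactly when $\mathsf{wait}\in X$. In the other rows, $i=1$ exactly when $f\in X$.

| Statement | $\Phi$ |
|---|---|
| `end`, `fail` | $m'=[\,]\land\mathit{Nil}(\bar x)$ |
| $g(\bar e)$ | $G(u',\bar e)$ |
| `if`, first branch | $e\ne0\land G_1(u',\bar e_1)$ |
| `if`, second branch | $e=0\land G_2(u',\bar e_2)$ |
| `match`, branch $j$ | $x=C_j(\bar y_j)\land G_j(u',\bar e_j)$ |
| `let z = *` | $-t'\le z\le t'\land G(u',\bar e)$ |
| `spawn` | $\mathit{Merge}(m_1,m_2,m')\land G_1((t',c',m_1),\bar e_1)\land G_2((t',c',m_2),\bar e_2)$ |
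| `new` | $\mathit{Legal}(t',e,[\,],y)\land G(u',\bar e)$ |
| `clone` | $\mathit{Merge}(h',y,h)\land G(u',[h'/h]\bar e)$ |
| `select`, branch $j$ | $h_j=\mathsf{Op}(t',r_j,y_j)::h'\land G_j(u',[h'/h_j]\bar e_j)$ |
| `select`, *wait clause* | $m'=[\,]\land\bigwedge_j h_j=[\mathsf{Wait}(t',r_j^\circ)]\land\mathit{Nil}(\bar x\setminus\bar h)$ |

Here $r_j^\circ$ is $r_j$ with $[\,]$ substituted for $h_1,\dots,h_k$. Every function also has a *cut clause*
$$F((t,[\,],[\,]),\bar x)\Leftarrow\mathit{Nil}(\bar x),$$
which abandons a thread that has no deadlines, marks or prophecies left to honour.

Let $⟦D⟧_X$ consist of all these clauses and the auxiliary ones. Let $⟦D⟧^-_X$ be the same system without the cut clauses. The typing of $D$ makes both systems well-sorted.

The translation is modular in the same sense as that of [17]. The clauses for $f$ depend only on its definition, the types and $X$. There is one clause per branch and at most two more per function. The auxiliary predicates depend only on the signature, and none ranges over thread pools or heaps.

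### 3.3 Properties of the Translation

Let $\mathit{Fun}$ be the set of all functions of $D$, and let $\mathit{Fail}$ be the set of those with body `fail`.

**Theorem 4 (Soundness and Completeness).** *Let $D$ be a well-typed program whose kinds satisfy (K1) and (K2). Each property below holds if and only if the system that follows it is satisfiable.*

1. *$D$ is safe:* $⟦D⟧_{\mathit{Fail}}$ *with*
$$\bot\Leftarrow\mathit{Main}((0,[\,],[d])).$$
2. *$D$ is deadlock-free:* $⟦D⟧^-_{\{\mathsf{wait}\}}$ *with*
$$\bot\Leftarrow\mathit{Main}((0,[\,],[d])).$$
3. *$D$ is terminating:* $⟦D⟧_{\mathit{Fun}}$ *with* $\mathit{wf}(W)$ *and*
$$W(\sigma,\sigma')\Leftarrow\mathit{Ext}(\sigma,\sigma')\land\mathit{Main}((0,[\,],\sigma')).$$
4. *$X\subseteq\mathit{Fun}$ is transient:* $⟦D⟧_X$ *with* $\mathit{wf}(W)$ *and*
$$W(\sigma,\sigma')\Leftarrow\mathit{Ext}(\sigma,\sigma')\land\mathit{Main}((0,\sigma',\sigma')).$$
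5. *$D$ is lock-free:* $⟦D⟧_{\{\mathsf{wait}\}}$ *with* $\mathit{wf}(W)$ *and*
$$W(\sigma,d::c)\Leftarrow\mathit{Ext}(\sigma,d::c)\land\mathit{Main}((0,c,[d])).$$

Fair termination is item 4 with $X=\mathit{Fun}$. Item 1, restricted to the programs of Remark 2, gives the guarantee of the main theorem of [17], with somewhat different clauses.

The proof in Appendix A has three parts. First, a finite run yields a derivation, by computing logs backwards from its end. Second, a derivation yields a run, by sorting its nodes by time. Here the conservation law shows that every logged operation is executed, even if its handle has travelled through other objects. Third, runs that meet longer and longer lists of deadlines have a fair limit.

**Example 5.** Apply item 4 with $X=\mathit{Fun}$ to the program in Section 1. The parent thread sends the stop message in its $K$-th step, for a constant $K$. Suppose that $\mathit{Main}((0,\sigma',\sigma'))$ is derivable for a strictly increasing list $\sigma'=[d_1,\dots,d_n]$ with $n\ge K$.

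In the corresponding run (Lemma 15), the stop message is sent by time $d_K$. At most $d_K$ polls are therefore unsuccessful, and the run has at most $C\,d_K$ steps for a constant $C$. Each $d_i$ is the time of a step, so $n\le C\,d_K$. Along a $W$-chain, $n$ grows while $d_K$ stays fixed. Hence the least $W$ is well-founded, although fair runs can be arbitrarily long.

For temporal properties, label some functions whose body is a plain call with letters of a finite alphabet. The *trace* of a run is the sequence of the labels of its steps.

**Corollary 6.** *From a labelled program $D$ as in Theorem 4 and a Büchi automaton $\mathcal A$, one can construct a system of CHCs with one well-foundedness constraint that is satisfiable if and only if no fair run of $D$ has an infinite trace accepted by $\mathcal A$.*

*Proof.* We may assume that $\mathcal A$ has one initial state and a transition for every state and letter. Regard it as a kind whose requests are letters and whose response says whether the new state is accepting. This kind has finitely many rules and satisfies (K1) and (K2).

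Modify $D$ to create one such object at the start and pass its handle to every function, cloning it before each `spawn`. Replace each labelled step by a request with its letter. After an accepting response, continue through a new function $\mathit{acc}_f$, where $f$ is the labelled function. Let $X$ be the set of these new functions.

A fair run of $D$ with an accepting run of $\mathcal A$ expands, step by step, into a fair run with infinitely many $X$-steps. Conversely, the added calls never block, so none of them starves in a fair run of the modified program. Reading the requests as labelled steps and erasing the other added steps gives a fair run of $D$, together with a run of $\mathcal A$ on its trace. If there are infinitely many $X$-steps, that run of $\mathcal A$ is accepting. Now apply Theorem 4(4). ∎

## 4 Discussion

### 4.1 Finiteness of Logs

One might try to handle recursive types and infinite runs by admitting infinite terms. Our clauses would then be incomplete even for safety.

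**Example 7.** Consider a channel that carries handles of its own kind.

```
x = new [];  y = clone x;  x.do(Send y);  if x.do(Try) is Empty then fail
```

The program is safe, since nobody removes the message before the poll. Now let the log of $y$ be the cyclic term $l=[\mathsf{Op}(20,\mathsf{Recv},\mathsf{Got}\ l)]$. Let the log of $x$ after cloning be
$$[\mathsf{Op}(10,\mathsf{Send}\ l,\mathsf{Ack}),\ \mathsf{Op}(30,\mathsf{Try},\mathsf{Empty})].$$
Their merge is legal, so a failure is derived: the handle in the queue receives itself. Lemma 14 shows that finite terms exclude all operations that no thread executes.

### 4.2 The Form of the Liveness Constraint

In [17], two threads have a joint counterexample exactly when they agree on one finite prophecy. A standard fooling-set argument shows that this pattern cannot extend to liveness, if the translation is to be correct for every interpretation of the operators. Theorem 4 has that generality.

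**Proposition 8.** *For $A,B:\mathbb N\to\{0,1\}$, there are threads $P_A$ and $Q_B$, using $A$ and $B$ respectively as operators, with the following property. If sets $Y_A,Z_B\subseteq\Omega$ satisfy, for all $A$ and $B$,*
$$P_A\parallel Q_B\text{ has an infinite fair run}\iff Y_A\cap Z_B\neq\emptyset,$$
*then $\Omega$ is uncountable.*

*Proof.* Let $P_A$ send $A(0),A(1),\dots$, awaiting an acknowledgement after each message. Let $Q_B$ acknowledge message $i$ if it equals $B(i)$, and end otherwise. An infinite fair run exists exactly when $A=B$. Choose $\omega_A\in Y_A\cap Z_A$. If $\omega_A=\omega_B$, then $Y_A\cap Z_B\ne\emptyset$, so $A=B$. Thus $A\mapsto\omega_A$ is injective. ∎

Theorem 4 avoids this obstacle because the derivations along a $W$-chain need not use compatible logs.

Nor can a computable translation into plain CHCs capture items 3–5. With computable operators, CHC satisfiability is $\Pi^0_1$, whereas these properties are $\Pi^1_1$-hard by the classical argument [3, 11]. Indeed, let a thread use `*` to descend a recursive tree and end when it leaves the tree. It terminates, fairly or otherwise, exactly when the tree is well-founded. If it signals a waiting thread before ending, the same condition is equivalent to lock freedom.

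## 5 Related Work

The closest work is that of Nagatomi et al. [17], which builds on RustHorn [16] and on prophecy variables [1]. From it we take the format of the language, timestamps, merging at `clone`, cut clauses, and the method of relating derivations to annotated runs. It also sketches variants for bounded buffers, unordered buffers and deadlock freedom, which Theorem 4 covers with proofs. It does not treat channel passing or liveness. The nested logs, their conservation law and the deadline construction are what we add.

Histories are a familiar tool in concurrency. Checking a history against a sequential specification comes from linearizability [12]. Sergey et al. [19] split timestamped histories among threads in a program logic, and Jung et al. [13] use sequences of prophesied values in Iris. Memory unwinding [21] guesses a bounded sequence of writes and simulates the threads against it. Our $\mathsf{Wait}$ entries play the role of refusals in CSP [5].

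Type systems give sufficient conditions for lock freedom of mobile processes [14, 15] and for assertion safety of binary sessions [22]. Completeness results are known for restricted calculi, including multiparty sessions [9] and a fragment of the π-calculus with intersection types [7]. Nested logs resemble intersection types in that they list the individual uses of a name. Shoshi et al. [20] reduce termination of π-calculus processes to that of sequential programs. Their reduction is implemented and sound, but it is incomplete and does not address fairness.

Horn clauses with well-foundedness constraints, and the related fixpoint logics, are established targets for liveness verification [10, 23]. Exact encodings are available for a global transition relation [6]. Compositional termination rules exist for a fixed collection of threads [18]. Other methods address parameterized programs [8] and context-bounded programs with thread creation [4]. Our deadlines are related to explicit schedulers [2], which express fairness through nondeterministically chosen counters. Here the chosen numbers form a single read-only list, so no scheduler state has to be shared among threads.

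## 6 Conclusion

Representing each reference by a finite log of its future operations gives an exact modular Horn encoding of channel-passing programs. The encoding covers safety and deadlock freedom. With one well-foundedness constraint, it also covers termination and liveness under strong fairness. Finding invariants for nested logs automatically remains open. The experiments of [17] show that even flat lists are demanding for present solvers.

## A Proof of Soundness and Completeness

Fix $D$ and a set $X$ of marks. We first add times to runs and logs to configurations. We then prove the two directions of Theorem 4.

### A.1 Timed Runs

A *move* of a call $\alpha$ in the pool is either a step of $\alpha$ or a *park* of $\alpha$. A park leaves the configuration unchanged. A *timed run* is a finite or infinite sequence of moves from the initial configuration, each with a positive integer time, subject to three conditions.

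- **(T1)** Times are nondecreasing. Each call moves at most once, and at a strictly later time than its parent.
- **(T2)** An integer chosen by `*` at time $t$ has absolute value at most $t$.
- **(T3)** A parked call is blocked when it is parked and in all later configurations.

When a `select` is parked, we say that each of its requests $a_j$ is *parked on* $o_j$. At a position of a timed run, a call is *open* if it is in the pool and has not been parked.

A timed run is *strict* if its times are distinct. It is *complete* if every call that occurs in it moves. We write $\rho|T$ for the prefix of $\rho$ consisting of the moves with time at most $T$.

A step of $f$ is *marked* if $f\in X$, and a park is marked if $\mathsf{wait}\in X$. For $c=[d_1,\dots,d_n]$ and an integer list $m$, a timed run *meets* $(c,m)$ if

- every call $\alpha$ that occurs in it with $|\alpha|<n$ moves by time $d_{|\alpha|+1}$, and
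- every element of $m$ is the time of a marked move.

**Lemma 9 (Timing).**

1. *Every run can be made into a strict timed run without parks.*
2. *Every fair run can be made into a strict, complete timed run whose parked calls are its starving calls.*
3. *Erasing the parks and times of a complete timed run gives a fair run whose starving calls are the parked calls.*

*Proof.* For (1), choose times that increase fast enough for (T2).

For (2), first park each starving call at the earliest configuration from which it is always present and blocked. Pools are finite, so finitely many parks are inserted at each configuration. Then assign times as in (1).

For (3), every call either steps or is parked, and not both. Fairness follows from (T3). ∎

### A.2 Decorated Configurations

A *decorated value* has a log attached to each handle. Erasing the logs gives an ordinary value. Erasing the names from a decorated value $v$ gives a term $v^\sharp$ of the translated sort. Both projections preserve integers and constructors, so they commute with the evaluation of expressions. The *blank* of a value is obtained by replacing each of its handles with $[\,]$.

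A *decoration* of a position in a timed run attaches logs to all handles in the open calls and in the object states. We write $\Lambda(o)$ for the multiset union of the logs attached to the handles of $o$.

**Lemma 10 (Transport).**

1. *Suppose that either projection of a decorated pair is an instance of one side of a rule. Then the decorated pair is an instance of that side. The corresponding instance of the other side has the same multiset of decorated handles. The two projections of this rule instance are an ordinary rule instance and a tuple in $\mathit{Step}$.*
2. *For a decorated state $s$ and a request with blank $a$, the request is stuck in that state exactly when $\mathit{Stuck}(s^\sharp,a)$ holds.*

*Proof.* Each side of a rule has distinct variables at exactly its handle positions. Matching therefore depends only on the constructors and integers outside those positions. The claim about multisets holds because both sides have the same variables. ∎

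Give $\mathsf{Op}(t,a,b)$ the *rank* $2t$, and give $\mathsf{Wait}(t,a)$ the rank $2t+1$.

**Lemma 11 (Legal logs).** *Suppose that $\mathit{Legal}(t,s,w,l)$ is derivable.*

1. *$\mathit{AllStuck}(s,w)$ holds.*
2. *Ranks are nondecreasing along $l$, and an $\mathsf{Op}$ entry has larger rank than all earlier entries.*
3. *The atom remains derivable if $w$ is permuted, or if adjacent $\mathsf{Wait}$ entries of $l$ with equal times are swapped.*

*Proof.* Items 1 and 2 are read off the clauses. Invariance under permuting $w$ follows by induction on $l$.

By item 1, the atom $\mathit{Legal}(t,s,w,\mathsf{Wait}(t',a)::\mathsf{Wait}(t',a')::l')$ is derivable exactly when $t\le t'$ and $\mathit{Legal}(t',s,a'::a::w,l')$ is derivable. This condition is symmetric in $a$ and $a'$. Swaps later in the list follow by induction on the preceding entries. ∎

### A.3 Proof of Soundness

**Lemma 12 (From runs to derivations).** *Let $\rho$ be a finite strict timed run that meets $(c,m)$, where $m$ is strictly increasing. Then $\mathit{Main}((0,c,m))$ is derivable from $⟦D⟧_X$. If $\rho$ is complete, the atom is derivable from $⟦D⟧^-_X$.*

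*Proof.* For each call $\alpha$ in $\rho$, define a clock $u_\alpha=(t_\alpha,c_\alpha,m_\alpha)$ as follows.

- $t_\alpha$ is the time of the move of its parent, with $t_\epsilon=0$.
- $c_\alpha$ is $c$ without its first $|\alpha|$ elements. It is empty if $|\alpha|\ge|c|$.
- $m_\alpha$ is the sublist of $m$ consisting of the times of moves of $\alpha$ and its descendants.

Suppose that $\alpha$ moves at time $t'$. Then $t_\alpha<t'$, and $t'$ is at most the head of $c_\alpha$ if there is one. If $t'$ belongs to $m_\alpha$, it is the head of $m_\alpha$, and by strictness this move is marked. The rest of $m_\alpha$ is an interleaving of the lists of the children of $\alpha$, and is empty if there are no children. Thus the clock premises of the clause for this move hold.

At a given position, let $t_o$ be the time of the latest move so far that created $o$, operated on it or parked a request on it. Let $w_o$ list the blanks of the requests parked on $o$ so far. By backward induction, we decorate every position so that the following hold.

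- **(A1)** Each log is sorted by time. For each existing object $o$, the multiset $\Lambda(o)$ consists of one $\mathsf{Op}$ entry for each later operation on $o$ and one $\mathsf{Wait}$ entry for each request later parked on $o$. Each entry bears the time of its move.
- **(A2)** For each open call $\alpha\mapsto f(\bar v)$, the atom $F(u_\alpha,\bar v^\sharp)$ is derivable.
- **(A3)** For each existing object $o$ and each time-sorted listing $l$ of $\Lambda(o)$, the atom $\mathit{Legal}(t_o,H(o)^\sharp,w_o,l)$ is derivable.

At the last position, make all logs empty. An open call has $c_\alpha=m_\alpha=[\,]$, so its cut clause gives (A2). This is our only use of cut clauses, and it does not arise if $\rho$ is complete. The first $\mathit{Legal}$ clause and (T3) give (A3).

Now suppose that the position after a move of $\alpha$ at time $t'$ has been decorated. Handles not involved in the move keep their logs. We treat the others by cases.

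- **Call, `if`, `match`, `*`, `spawn`.** By linearity, the handles of $\alpha$ correspond bijectively to those of its children. Copy the logs along this bijection. The clause for the branch taken gives (A2), using (T2) in the case of `*`.
- **`end`, `fail`.** Give the handles of $\alpha$ empty logs. Then the premise $\mathit{Nil}$ holds.
- **`clone`.** Give $h$ a sorted merge of the logs of its two copies, and copy the other logs.
- **`new`.** The handles of $\alpha$ inherit their logs from the continuation and from the state of the new object $o$. After the move, $y$ is the only handle of $o$, and $t_o=t'$ and $w_o=[\,]$. Hence (A1) and (A3) supply the $\mathit{Legal}$ premise.

In these cases, $\Lambda(o)$ and the decorated state are unchanged for every object $o$ that existed before the move. So (A1) and (A3) persist. Two cases remain.

- **An operation on $o$ through $h_j$.** The new state $s'$ and the response $b$ are already decorated, the latter because it is passed to the continuation. Lemma 10 decorates the old state $s$ and the request $a$. Put $\eta=\mathsf{Op}(t',a^\sharp,b^\sharp)$. Give $h_j$ its log in the continuation with $\eta$ prepended, and copy the remaining logs.

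  The clause for branch $j$ gives (A2). The only change to $\Lambda$ is that $\Lambda(o)$ gains $\eta$, which by strictness is earlier than its other entries. This gives (A1). The second $\mathit{Legal}$ clause gives (A3), with its premises supplied by (T3), strictness, Lemma 10 and the induction hypothesis.

- **A park.** Give each $h_j$ the log $[\mathsf{Wait}(t',a_j^\circ)]$, where $a_j^\circ$ is the blank of its request. Give the other handles of $\alpha$ empty logs. Then (A1) holds, and the wait clause gives (A2). Every sorted listing of $\Lambda(o)$ begins with the new entries for $o$. Applying the third $\mathit{Legal}$ clause once for each of them gives (A3), by (T3) and Lemma 11(3).

At the initial position, (A2) is the claim. ∎

**Theorem 13 (Contraposition of Soundness).** *If a property in Theorem 4 fails, the corresponding system is unsatisfiable.*

*Proof.* In each case, we time a counterexample by Lemma 9 and apply Lemma 12.

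1. A finite run that ends by executing `fail` at time $d$ meets $([\,],[d])$.
2. A run that ends in a deadlock is finite and fair, and has a starving call. It gives a finite complete timed run with a park at some time $d$. This run meets $([\,],[d])$, and its derivation needs no cut clause.
3. Let $d_k$ be the time of the $k$-th step of an infinite run $\rho$. Then $\rho|d_n$ meets $([\,],[d_1,\dots,d_n])$ for all $n\ge1$. This gives an infinite $W$-chain.
4. Take a strict complete timed run $\rho$ with infinitely many marked steps. There are finitely many addresses of each length. We can therefore choose times $d_1<d_2<\cdots$ of marked steps such that all calls with addresses of length $k-1$ move by time $d_k$. Put $\sigma_n=[d_1,\dots,d_n]$. Then $\rho|d_n$ meets $(\sigma_n,\sigma_n)$, so the $\sigma_n$ form an infinite $W$-chain.
5. Take a strict complete timed run $\rho$ with a park at time $d$. Choose integers $d<d_1<d_2<\cdots$ such that all calls with addresses of length $k-1$ move by time $d_k$. With $\sigma_n$ as above, $\rho|d_n$ meets $(\sigma_n,[d])$. So the lists $d::\sigma_n$ form an infinite $W$-chain. ∎

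### A.4 Proof of Completeness

Fix a derivation of $\mathit{Main}((0,c,m))$. Its *nodes* are its occurrences of ground instances of clauses for function predicates. They form a finite tree, which we address by $\{1,2\}^*$ in the same way as calls.

A `new` node *logs* the entries of its list $y$. A node for branch $j$ of a `select` *executes* its entry $\mathsf{Op}(t',r_j,y_j)$. A wait node executes its $k$ $\mathsf{Wait}$ entries.

**Lemma 14 (Conservation).** *The multiset $L$ of all logged entries equals the multiset $E$ of all executed entries.*

*Proof.* We work in the free abelian group generated by the ground entries. For a term or tuple $v$ of translated sort, let $\langle v\rangle$ be the sum of the entries of its top-level logs. Define an endomorphism $\partial$ by
$$\partial\,\mathsf{Op}(t,a,b)=\langle b\rangle-\langle a\rangle,\qquad\partial\,\mathsf{Wait}(t,a)=0.$$

Both sides of a rule contain each of its variables exactly once. Hence $\mathit{Step}(s,a,s',b)$ implies $\langle s\rangle+\langle a\rangle=\langle s'\rangle+\langle b\rangle$. Also, $\mathit{Nil}(s)$ implies $\langle s\rangle=0$. Induction on $l$ now gives
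$$\mathit{Legal}(t,s,w,l)\text{ derivable}\implies\langle s\rangle=\partial\langle l\rangle.\tag{1}$$

Define the *gain* of a node as the sum of $\langle\cdot\rangle$ over the program arguments of its children, minus $\langle\bar x\rangle$ for its own arguments $\bar x$. Linear typing gives the following gains.

- A `new` node gains $\langle y\rangle-\langle e\rangle$, which equals $(1-\partial)\langle y\rangle$ by (1).
- A node that executes $\eta=\mathsf{Op}(t',a,b)$ gains $-\eta-\langle a\rangle+\langle b\rangle=-(1-\partial)\eta$.
- A wait node that executes $\eta_1,\dots,\eta_k$ gains $-\sum_j\eta_j=-(1-\partial)\sum_j\eta_j$.
- Every other node gains $0$. For `clone`, this follows from $\mathit{Merge}$. For `end`, `fail` and cut nodes, it follows from $\mathit{Nil}$.

The sum of all gains telescopes to $0$, because `main` has no arguments. Therefore
$$(1-\partial)(L-E)=0.$$

Suppose that $L-E\ne0$. Among the entries with nonzero coefficient in $L-E$, choose one, $\eta$, of greatest term size. For any entry $\eta'$, the element $\partial\eta'$ involves only proper subterms of $\eta'$. Hence $\eta$ has coefficient $0$ in $\partial(L-E)$. It then has nonzero coefficient in $(1-\partial)(L-E)$, a contradiction. ∎

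**Lemma 15 (From derivations to runs).** *If $\mathit{Main}((0,c,m))$ is derivable from $⟦D⟧_X$, then some finite timed run meets $(c,m)$. If the derivation uses no cut clause, the run can be chosen complete.*

*Proof.* Each node other than a cut node has a time $t'$. Give it rank $2t'+1$ if it is a wait node, and rank $2t'$ otherwise. A node then has the same rank as the entries it executes.

Process these nodes in order of nondecreasing rank, breaking ties arbitrarily. By the premises $\mathit{Tick}_i$, times are positive and parents are strictly earlier than their children.

Processing node $\alpha$ will append a move of call $\alpha$ at time $t'$. We maintain a decoration and, for each existing object $o$, a time $t_o$ and lists $w_o$ and $L_o$, with the following properties.

- **(B1)** The open calls are the unprocessed nodes that are the root or have a processed parent. For each such call $f(\bar v)$, the head of its node has the form $F(u,\bar v^\sharp)$.
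- **(B2)** $\mathit{Legal}(t_o,H(o)^\sharp,w_o,L_o)$ is derivable, and $w_o$ consists of the blanks of the requests parked on $o$.
- **(B3)** $L_o=\Lambda(o)$ as multisets.
- **(B4)** $\sum_oL_o$ is the multiset logged by the processed nodes minus the multiset executed by them.

These hold initially. Let $\alpha$ be the next node. By (B4) and Lemma 14, $\sum_oL_o$ is contained in the multiset of entries executed by unprocessed nodes. Consequently:

> $(\ast)$ No entry of any $L_o$ has rank smaller than that of $\alpha$.

We distinguish the clause used at $\alpha$.

- **Call, `if`, `match`, `*`, `spawn`.** By (B1), the call has the same integers and constructors as the head of the node. It can therefore take the same branch and choose the same integer. Let the handles carry their logs to the children. By linearity, $\Lambda$ is unchanged.
- **`end`, `fail`.** Take the step. The discarded logs are empty.
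- **`clone`.** Take the step, and split the log as the premise $\mathit{Merge}$ prescribes.
- **`new`.** Create $o=o_\alpha$ with the decorated value of $e$ as its state. Attach the node's list $y$ to the new handle. Put $L_o=y$, $t_o=t'$ and $w_o=[\,]$. The $\mathit{Legal}$ premise gives (B2).
- **Branch $j$ of a `select`.** Let $h_j$ name $o$, and let $a$ be the decorated request. The log of $h_j$ begins with the executed entry $\eta=\mathsf{Op}(t',a^\sharp,b_0)$. By (B3), $\eta$ occurs in $L_o$. By $(\ast)$ and Lemma 11(2), it is the first entry, say $L_o=\eta::l$.

  Inverting the derivation in (B2) gives a term $s_0$ such that $\mathit{Step}(H(o)^\sharp,a^\sharp,s_0,b_0)$ and $\mathit{Legal}(t',s_0,w_o,l)$ are derivable. Lemma 10 provides an actual operation with decorated result $(s',b)$, where $s'^\sharp=s_0$ and $b^\sharp=b_0$. Perform it, set $t_o=t'$, and delete $\eta$ from both $L_o$ and the log of $h_j$. The other decorated handles are only moved.

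- **A wait clause.** Consider an object $o$ named by some $h_j$. By (B3), $L_o$ contains the entries that $\alpha$ executes through handles of $o$, with their multiplicities. By $(\ast)$ and Lemma 11(2), they lie in an initial block of $\mathsf{Wait}$ entries with time $t'$.

  Bring them to the front by Lemma 11(3). Remove them by inverting the third $\mathit{Legal}$ clause, which adds the blanks of their requests to $w_o$ and sets $t_o=t'$. Do this for every such $o$, and park $\alpha$. The handles of $\alpha$ carry no other entries, so (B3) is preserved.

In each case, (B1)–(B4) hold afterwards.

The resulting sequence satisfies (T1) by the order of processing, and (T2) by the clause for `*`. At every position, (B2) and Lemmas 11(1) and 10(2) show that all requests parked so far are stuck. This gives (T3).

It remains to check that the run meets $(c,m)$. The calls that occur in it are exactly the nodes. If $|\alpha|<|c|$, the deadline list at node $\alpha$ begins with $d_{|\alpha|+1}$. So $\alpha$ is not a cut node, and it moves by that time. Each element of $m$ is passed down a branch of the tree until it is removed, and no leaf may leave an element over. It is therefore removed by $\mathit{Tick}_1$, at a marked move with that time.

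Finally, if there are no cut nodes, every call moves. ∎

**Lemma 16 (Compactness).** *Let $(\rho_n)_{n\ge n_0}$ be finite timed runs. There is a timed run $\rho$ with the following properties.*

1. *If all but finitely many $\rho_n$ have a marked move at time $d$, then so does $\rho$.*
2. *If there is a sequence $d_1,d_2,\dots$ such that each $\rho_n$ meets $([d_1,\dots,d_n],[\,])$, then $\rho$ is complete.*

*Proof.* We first show that, for each $T\ge1$, only finitely many timed runs have all their times at most $T$. By (T1), a move of $\alpha$ has time greater than $|\alpha|$. Such a run therefore has fewer than $2^T$ moves. At each position there are finitely many possible moves with time at most $T$: the pool is finite, (T2) bounds the chosen integers, (K1) leaves finitely many results of an operation, and new names are determined by addresses.

By the pigeonhole principle, there are infinite sets $N_1\supseteq N_2\supseteq\cdots$ of indices such that $\rho_n|T$ is the same for all $n\in N_T$. These common prefixes extend one another. Let $\rho$ be their union. A violation of (T1)–(T3) would appear in a finite prefix, so $\rho$ is a timed run. Moreover, $\rho|T=\rho_n|T$ for all $n\in N_T$.

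For item 1, take $T=d$ and a sufficiently large $n\in N_T$.

For item 2, let $\alpha$ occur in $\rho$. Choose $T\ge d_{|\alpha|+1}$ such that $\alpha$ occurs in $\rho|T$, and then choose $n\in N_T$ with $n>|\alpha|$. The call $\alpha$ occurs in $\rho_n$ and moves there by time $d_{|\alpha|+1}\le T$. Hence it moves in $\rho$. ∎

**Theorem 17 (Contraposition of Completeness).** *If a system in Theorem 4 is unsatisfiable, the corresponding property fails.*

*Proof.* In items 1 and 2, some atom $\mathit{Main}((0,[\,],[d]))$ is derivable.

For item 1, Lemma 15 gives a run that executes `fail`.

For item 2, it gives a finite complete timed run with a park. The final pool consists of the parked calls. It is nonempty, and all its calls are blocked by (T3).

In items 3–5, the derivable $W$-atoms contain an infinite chain. By the definition of $\mathit{Ext}$, the members of the chain are all the sufficiently long prefixes of one strictly increasing infinite sequence. Write that sequence as $d_1,d_2,\dots$ in items 3 and 4, and as $d,d_1,d_2,\dots$ in item 5. Put $\sigma_n=[d_1,\dots,d_n]$.

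For all large $n$, Lemma 15 gives a finite timed run $\rho_n$ that meets $([\,],\sigma_n)$, $(\sigma_n,\sigma_n)$ or $(\sigma_n,[d])$, respectively. Let $\rho$ be the limit given by Lemma 16.

For item 3, $\rho$ has a step at every time $d_k$. Erasing its parks gives an infinite run.

For item 4, $\rho$ is complete and has a step of a function in $X$ at every time $d_k$. By Lemma 9(3), $X$ is not transient.

For item 5, $\rho$ is complete and has a park at time $d$. By Lemma 9(3), some call starves in a fair run. ∎

Theorems 13 and 17 together prove Theorem 4.
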